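# A Short Convergence Proof for Gradient Temporal-Difference Learning with Linear Function Approximation

Claude

*Autonomous unpublished manuscript*

## Abstract

Sutton et al. (2009) introduced two off-policy temporal-difference algorithms, GTD2 and TDC, and their main result is that both converge with probability one to the TD fixpoint. Their argument treats the algorithms separately and rests on general theorems of stochastic approximation. In this paper we obtain both convergence theorems from one four-line calculation, which gives the exact drift of a sum of four squares. For GTD2 the cross terms cancel. For TDC they are absorbed by one use of $2ab\le a^2+b^2$. Convergence then follows from Markov's inequality applied to a stopped process. The proof uses no differential equation, no eigenvalue calculation, no separate argument for boundedness, and no martingale convergence theorem. It needs no additional assumptions, and it also gives convergence in mean square.

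## 1. Motivation

Conventional temporal-difference learning can diverge when linear function approximation is combined with off-policy training. GTD2 and TDC avoid this at a cost linear in the number of features, so their convergence theorems (Sutton et al. 2009, Theorems 1 and 2) are the main reason for using them. The algorithms are short linear recursions, but the original proofs rely on substantial theory. The proof for GTD2 locates the complex eigenvalues of a block matrix and then invokes the ordinary differential equation (ODE) method of Borkar and Meyn (2000). The proof for TDC also draws on the two-timescale analysis of Borkar (1997), which presupposes bounded iterates.

Several other routes are now available. Boundedness on two timescales can be proved within the ODE method (Lakshminarayanan & Bhatnagar 2017; Mahadevan et al. 2026). The eigenvalue calculation can be replaced by primal-dual stability theory (Lee et al. 2021) or by backstepping and LaSalle's principle (Lim & Lee 2023), in each case followed by the Borkar–Meyn theorem. The simplest routes known to us apply the theorem of Robbins and Siegmund (1971) to a Lyapunov function. On one timescale, the standard construction locates the eigenvalues and then solves a Lyapunov matrix equation. On two timescales, Vidyasagar (2026) gives a general nonlinear theorem that covers TDC. He takes one Lyapunov function for a fast subsystem and another for a slow subsystem, bounds their interactions, and shows that a $2\times2$ matrix of the resulting constants is eventually positive definite.

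In this paper we use one explicit family of functions for both algorithms, indexed by the limiting step-size ratio $\rho$. Two of its members have close precedents. At $\rho=1$ it is the function used for deterministic saddle-point flows by Cherukuri et al. (2018, Theorem 5.1). At $\rho=0$ it has the composite form of Saberi and Khalil (1984), which was used in stochastic approximation by Gupta, Srikant and Ying (2019) and by Vidyasagar. Our contribution is to join these cases through an exact identity, which replaces both the eigenvalue analysis and the analysis of fast and slow subsystems. The remaining probabilistic step is classical, and we prove it in full.

## 2. Linear value-function approximation

We work in the setting of Sutton et al. (2009). There are finitely many states $s$, each with a feature vector $\phi_s\in\Re^n$, and values are approximated by $V_\theta(s)=\theta^\top\phi_s$. The data are i.i.d. triples $(\phi_k,r_k,\phi_k')$, $k\ge0$, with finite second moments. A triple consists of the features of a state drawn from an arbitrary distribution $d$, a reward, and the features of the next state. For a discount rate $\gamma\in[0,1]$, the TD error is

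$$\delta_k=r_k+\gamma\theta_k^\top\phi_k'-\theta_k^\top\phi_k .$$

Both algorithms start from arbitrary fixed $\theta_0,w_0\in\Re^n$ and update the auxiliary vector by

$$w_{k+1}=w_k+\beta_k(\delta_k-\phi_k^\top w_k)\phi_k. \tag{1}$$

They differ in the update of $\theta$:

$$\text{GTD2:}\qquad\theta_{k+1}=\theta_k+\alpha_k(\phi_k-\gamma\phi_k')(\phi_k^\top w_k), \tag{2}$$

$$\text{TDC:}\qquad\theta_{k+1}=\theta_k+\alpha_k\big(\delta_k\phi_k-\gamma\phi_k'(\phi_k^\top w_k)\big). \tag{3}$$

The step sizes are positive numbers satisfying

$$\sum_k\alpha_k=\infty,\qquad\sum_k(\alpha_k^2+\beta_k^2)<\infty. \tag{4}$$

Define

$$A=\mathbb E\big[\phi_k(\phi_k-\gamma\phi_k')^\top\big],\qquad b=\mathbb E[r_k\phi_k],\qquad C=\mathbb E\big[\phi_k\phi_k^\top\big].$$

As in the original theorems, $A$ and $C$ are assumed non-singular. Then $C$ is positive definite. We write $\|v\|_C^2=v^\top Cv$, and $\|v\|$ for the Euclidean norm.

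The *TD fixpoint* solves $V_\theta=\Pi TV_\theta$. Here $T$ is the Bellman operator and $\Pi=\Phi C^{-1}\Phi^\top D$, where $\Phi$ has rows $\phi_s^\top$ and $D=\operatorname{diag}(d)$. We have $\Pi TV_\theta-V_\theta=\Phi C^{-1}(b-A\theta)$, and $\Phi$ has full column rank because $C=\Phi^\top D\Phi$ is non-singular. The TD fixpoint is therefore

$$\theta^*=A^{-1}b .$$

Because there are finitely many states, the features are bounded, and so

$$\mathbb E[\xi_k^2]<\infty,\qquad\text{where }\ \xi_k=\|\phi_k\|\big(|r_k|+\|\phi_k\|+\|\phi_k'\|\big). \tag{5}$$

The proofs use finiteness only through (5). They therefore also cover unbounded features that satisfy (5).

## 3. Lyapunov functions

We need a measure of the error that the updates tend to reduce. We build it from $w$ and the three vectors

$$x=\theta-\theta^*,\qquad p=A^\top w,\qquad q=-Ax-Cw,$$

omitting the index $k$ where possible. As Section 4 shows, $p$ and $q$ are the expected directions in which GTD2 moves $\theta$ and $w$.

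One natural choice is the squared distance to the solution, $\|x\|^2+\rho\|w\|^2$, for a weight $\rho\ge0$. To first order in the step sizes, however, GTD2 makes no progress on it when $w=0$. Another choice is the squared size of the expected update, $\|q\|^2+\rho\|p\|^2$, on which there is no progress when $q=0$. The two failures occur together only at the solution, so we take the sum:

$$L=\|x\|^2+\rho\|w\|^2+\|q\|^2+\rho\|p\|^2=\|z\|^2,\qquad z=(x,\sqrt\rho\,w,\,q,\sqrt\rho\,p).$$

We measure its decrease by

$$Q=\|w\|_C^2+\|q\|_C^2 .$$

Both $L$ and $Q$ are positive definite quadratic forms in $(x,w)$, even when $\rho=0$. Indeed, $L=0$ gives $x=q=0$ and hence $Cw=0$, while $Q=0$ gives $w=q=0$ and hence $Ax=0$. Thus $\sqrt L$ and $\sqrt Q$ are norms on $\Re^{2n}$, equivalent to each other and to the Euclidean norm.

Let $\mathbb E_k$ denote expectation given the triples with index less than $k$, and let $\Delta v=\mathbb E_k[v_{k+1}-v_k]$ denote the *expected* increment of a process $v$. We call

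$$H_k=z^\top\Delta z=x^\top\Delta x+\rho\,w^\top\Delta w+q^\top\Delta q+\rho\,p^\top\Delta p$$

the *drift*. The following lemma contains all the probability that the theorems need. Its rescaling device goes back to Gladyshev (1965) and Robbins and Siegmund (1971), and its last step is the maximal inequality of Ville (1939). Similar lemmas appear in Polyak (1987, Chapter 2).

**Lemma 1 (Negative drift suffices).** *Run either algorithm with step sizes satisfying (4). Suppose there are constants $\rho\ge0$, $c>0$ and $k_0$ such that $H_k\le-c\,\alpha_kQ_k$ for all $k\ge k_0$. Then $(\theta_k,w_k)\to(\theta^*,0)$ in mean square and with probability one.*

*Proof.* In each of (1)–(3), the vector multiplying the step size has norm at most $\xi_k(1+\|\theta_k\|+\|w_k\|)$, and $\xi_k$ is independent of the past. Since $z$ is linear in $(x,w)$, (5) and the equivalence of norms give a constant $K$ such that

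$$\mathbb E_k\|z_{k+1}-z_k\|^2\le\varepsilon_k(1+L_k),\qquad\varepsilon_k=K(\alpha_k^2+\beta_k^2).$$

By induction, every $L_k$ is integrable. Choose $c'>0$ with $c'L\le2cQ$. Expanding $L_{k+1}=\|z_k+(z_{k+1}-z_k)\|^2$ gives, for $k\ge k_0$,

$$\mathbb E_k[1+L_{k+1}]\le(1+\varepsilon_k)(1+L_k)-c'\alpha_kL_k .$$

By (4), the products $\pi_k=\prod_{j\ge k}(1+\varepsilon_j)$ are finite and decrease to $1$. Put $U_k=\pi_k(1+L_k)-1\ge L_k$. Multiplying the last display by $\pi_{k+1}\ge1$ yields

$$\mathbb E_k[U_{k+1}]\le U_k-c'\alpha_kL_k,\qquad k\ge k_0. \tag{6}$$

Taking expectations and summing shows that $\sum_k\alpha_k\mathbb E[L_k]<\infty$. As $\sum_k\alpha_k=\infty$, the sequence $\mathbb E[L_k]$ tends to zero along a subsequence, and so does $\mathbb E[U_k]$. By (6), $\mathbb E[U_k]$ is eventually non-increasing, so $\mathbb E[U_k]\to0$. This proves convergence in mean square.

Now fix $t>0$ and $k\ge k_0$, and let $\tau$ be the first $j\ge k$ with $U_j>t$, or $\infty$ if there is none. The stopped process $U_{\min(j,\tau)}$, $j\ge k$, has non-increasing expectation, because its expected increment is $\mathbb E[\mathbf 1_{\tau>j}(\mathbb E_j[U_{j+1}]-U_j)]\le0$. Markov's inequality gives $\mathbb P(\tau\le j)\le\mathbb E[U_k]/t$ for every $j\ge k$. Hence

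$$\mathbb P\big(\limsup\nolimits_jL_j>t\big)\le\mathbb P(\tau<\infty)\le\mathbb E[U_k]/t .$$

Letting $k\to\infty$ and then $t\downarrow0$ shows that $L_j\to0$ with probability one. □

## 4. Derivation of the drift

In this section we compute $H_k$ exactly for both algorithms at once. Substituting $\mathbb E_k[\delta_k\phi_k]=b-A\theta_k=-Ax$ and $\mathbb E[\gamma\phi_k'\phi_k^\top]=C-A^\top$ into (1)–(3) gives

$$\Delta w=\beta q,\qquad\Delta x=\alpha(p+\kappa q),$$

where $\kappa=0$ for GTD2 and $\kappa=1$ for TDC. By linearity, $\Delta p=A^\top\Delta w$ and $\Delta q=-A\Delta x-C\Delta w$. Also, $x^\top p=w^\top Ax=-w^\top(Cw+q)$. Therefore

$$\begin{aligned}
x^\top\Delta x&=-\alpha\,q^\top w-\alpha\|w\|_C^2+\kappa\alpha\,q^\top x,\\
w^\top\Delta w&=\phantom{-}\beta\,q^\top w,\\
q^\top\Delta q&=-\alpha\,q^\top Ap-\beta\|q\|_C^2-\kappa\alpha\,q^\top Aq,\\
p^\top\Delta p&=\phantom{-}\beta\,q^\top Ap .
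\end{aligned}$$

Adding these four lines with weights $1,\rho,1,\rho$ gives

$$H_k=-\alpha\|w\|_C^2-\beta\|q\|_C^2+(\rho\beta-\alpha)\,q^\top(w+Ap)+\kappa\alpha\,q^\top(x-Aq). \tag{7}$$

Both theorems follow by taking $\rho=\lim_k\alpha_k/\beta_k$ in this identity.

## 5. Proof of convergence of GTD2

**Theorem 1 (Convergence of GTD2).** *In the setting of Section 2, with $A$ and $C$ non-singular, run (1) and (2) with step sizes satisfying (4) and $\beta_k=\eta\alpha_k$, for any fixed $\eta>0$. Then $\theta_k$ tends to the TD fixpoint and $w_k$ tends to zero, with probability one and in mean square.*

*Proof.* With $\kappa=0$ and $\rho=1/\eta$, the last two terms of (7) vanish. Thus

$$H_k=-\alpha_k\big(\|w\|_C^2+\eta\|q\|_C^2\big)\le-\min(1,\eta)\,\alpha_kQ_k ,$$

and Lemma 1 applies. □

## 6. Proof of convergence of TDC

**Theorem 2 (Convergence of TDC).** *In the setting of Section 2, with $A$ and $C$ non-singular, run (1) and (3) with step sizes satisfying (4) and $\alpha_k/\beta_k\to0$. Then $\theta_k$ tends to the TD fixpoint and $w_k$ tends to zero, with probability one and in mean square.*

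*Proof.* With $\kappa=1$ and $\rho=0$, identity (7) reads

$$H_k=-\alpha_kQ_k-(\beta_k-\alpha_k)\|q\|_C^2+\alpha_k\,q^\top v,\qquad v=x-w-A(p+q).$$

The vector $v$ is linear in $(x,w)$ and $\sqrt Q$ is a norm. Hence there is a constant $M$, depending only on $A$ and $C$, such that

$$q^\top v\le M\|q\|_C\sqrt Q\le\tfrac12Q+\tfrac12M^2\|q\|_C^2 .$$

It follows that $H_k\le-\frac12\alpha_kQ_k$ whenever $\beta_k\ge(1+\frac12M^2)\alpha_k$. This holds for all large $k$, and Lemma 1 applies. □

Note that the proof only needs $\alpha_k/\beta_k$ to stay eventually below a fixed threshold. Neither theorem requires monotone step sizes.

## 7. A counterexample with unbounded features

The original theorems ask for bounded second moments of $(\phi_k,r_k,\phi_k')$, which in their finite-state setting implies (5). One might hope to drop both finiteness and (5), keeping only the second moments. In this section, which is not needed for the proofs, we show that both statements would then be false.

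Take $n=1$, $\gamma=0$ and $\phi_k'=0$. Let $\phi_k\ge1$ satisfy $\mathbb P(\phi_k^2>t)=t^{-5/4}$ for $t\ge1$, and let $r_k=\sigma_k\phi_k$, where the $\sigma_k$ are independent fair signs. All second moments are finite, $A=C=5$, and $\theta^*=0$. Put $\alpha_k=(k+1)^{-2/3}$ and $a_k=\alpha_k\phi_k^2$. For every $t\ge1$, the probabilities $\mathbb P(a_k>t)=t^{-5/4}(k+1)^{-5/6}$ have infinite sum. By the second Borel–Cantelli lemma, $a_k$ is unbounded with probability one.

Suppose that on such a path $|\theta_k|\le\frac14$ for all $k\ge k_1$. Then $a_k(\sigma_k-\theta_k)$ is unbounded. For TDC, say with $\beta_k=(k+1)^{-3/5}$, this quantity equals $\theta_{k+1}-\theta_k$, a contradiction.

For GTD2 with $\eta=1$, the same quantity is the increment of $\theta_k+w_k$, so $w_k$ is unbounded. By symmetry, assume that $w_m\ge3$ for some $m\ge k_1$. Whenever $k\ge m$ and $w_k\ge2$, the increment of $w_k+2\theta_k$ is $a_k(\sigma_k-\theta_k+w_k)>0$. By induction, $w_k\ge w_m+2\theta_m-2\theta_k\ge2$ for all $k\ge m$. Then $\theta_{k+1}-\theta_k=a_kw_k\ge2\alpha_k$, so $\theta_k\to\infty$, again a contradiction. With probability one, therefore, neither algorithm converges to $\theta^*$.

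## 8. Conclusion

We have proved the convergence theorems for GTD2 and TDC under their original hypotheses, using one identity and one elementary lemma. Adding the squared distance to the solution and the squared size of the expected update gives a function with strictly negative drift. When weighted by the step-size ratio, this function remains positive definite as the ratio tends to zero, which is why one calculation serves for both one timescale and two. The argument uses the independence of the samples, and it does not address the Markovian sampling and eligibility traces treated by Mahadevan et al. (2026).
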